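\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{A short proof of the Morris--Sidorov theorem on a Devil's staircase of joint spectral radii}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint spectral radius measures how fast long products drawn from a set of matrices can grow. Morris and Sidorov considered families $\{A_0,\alpha A_1\}$ of non-negative $2\times2$ matrices for which the fastest growth determines the frequency of the second matrix and is achieved by the Sturmian sequences of that frequency. Under hypotheses of invertibility, irreducibility and positivity, they proved that this frequency is a Devil's staircase as a function of $\alpha$, computed its steps, and showed that it is irrational only on a set of Hausdorff dimension zero. In this note we give a short elementary proof of their whole theorem. The main point is an exact expression for the gap between the steps at two Farey neighbours.
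\end{abstract}

\section{Introduction}

Write $\rho(A)$ for the spectral radius of a square matrix $A$. The \emph{joint spectral radius} of a finite set $\mathsf A$ of real $d\times d$ matrices, a notion due to G.-C.~Rota and G.~Strang \cite{RS}, is the number
\[
\varrho(\mathsf A):=\lim_{n\to\infty}\max\left\{\|M_n\cdots M_1\|^{1/n}\colon M_i\in\mathsf A\right\},
\]
which does not depend on the norm. The finiteness conjecture of J.~Lagarias and Y.~Wang \cite{LW} predicted that some periodic product always grows at this rate. It was disproved by T.~Bousch and J.~Mairesse \cite{BM}, and further counterexamples followed in \cite{BTV,Koz,HMST}. All of these lie in families of the form $\{A_0,\alpha A_1\}$, the best known being given by
\begin{equation}\label{pair}
A_0=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\end{equation}
In these families a product of maximal growth must use the second matrix with a definite frequency $\rr(\alpha)$, so the conjecture fails whenever $\rr(\alpha)$ is irrational.

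I.~D.~Morris and N.~Sidorov \cite{MS} described the function $\rr$ for every pair satisfying the hypotheses recalled in \S2. It is continuous and monotone, takes each rational value in $(0,1)$ on an explicit interval of positive length, and is rational outside a set of Hausdorff dimension zero. Their proof draws continuity from the ergodic theory of Mather sets \cite{Mor}, and the intervals from the convex analysis of an auxiliary function. Their dimension estimate combines extremal norms, a regularity estimate for an invariant field of directions, eigenvalue perturbation and continued fractions, with a separate argument from \cite{HMST} for one class of irrationals.

O.~Jenkinson and M.~Pollicott \cite{JP} later used ergodic optimisation to reduce the staircase property to known facts about Sturmian measures. Their method treats an explicit open set of pairs and some boundary cases, among them \eqref{pair} and parts of the families in \cite{BM,Koz}. For further classes of pairs with Sturmian maximising measures see \cite{Las,Gao}.

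In this note we prove the theorem of \cite{MS} in its full generality, using only $2\times2$ linear algebra and one textbook property of standard words. Firstly, we obtain continuity by concatenating nearly optimal words. Secondly, we locate the steps by finding the parameter at which two periodic products grow equally fast. Finally, and this is the main saving, we compute the gap between the steps at two Farey neighbours. A conserved commutator shows that, for frequencies bounded away from $0$ and $1$, this gap is exponentially small in the sum of the denominators. The dimension statement follows at once.

Several of the ingredients are borrowed. From \cite{MS} we keep the words used to approach a rational frequency, the treatment of Jordan blocks, the idea that a degenerate step would force a common eigenvector, and the determinant bound \eqref{eps}. The conserved commutator is the classical Fricke invariant. It was used to show that logarithms of spectral radii are almost additive along the Farey tree by D.~Zagier \cite{Zag} and by G.~McShane and I.~Rivin \cite{MR}, in work on Markov numbers and punctured tori. Closest to our calculations are those of R.~Hines \cite{Hin} and C.~O'Sullivan \cite{OS}. Working with the trace recursion for matrices of determinant one, they use this invariant to show that the associated growth function has corners at rationals and is differentiable at irrationals. The device of covering the complement of the steps of small denominator is familiar from circle maps with flat spots \cite{Vee,LO}.

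\section{Notation and statement of results}

We follow the notation of \cite{MS}. A nonempty finite word $u=u_1\cdots u_n$ in the letters $0,1$ has length $|u|:=n$, contains $|u|_1$ ones, and has \emph{slope} $\varsigma(u):=|u|_1/|u|$. Its infinite repetition is written $u^\infty$. Given real $2\times2$ matrices $A_0,A_1$ and $\alpha\ge0$, put
\[
\cA(u):=A_{u_n}\cdots A_{u_1},\qquad \cA_\alpha(u):=\alpha^{|u|_1}\cA(u),\qquad \varrho(\alpha):=\varrho(\{A_0,\alpha A_1\}).
\]
Note the order of the factors: $\cA(uv)=\cA(v)\cA(u)$. For $x\in\{0,1\}^{\mathbb N}$ we write $\cA_\alpha(x,n):=\cA_\alpha(x_1\cdots x_n)$, and we call $x$ \emph{weakly extremal} at $\alpha$ if $\|\cA_\alpha(x,n)\|^{1/n}\to\varrho(\alpha)$. The \emph{frequency} of $x$ is $\lim_n\varsigma(x_1\cdots x_n)$, when this exists. For $\gamma\in[0,1]$, the set $X_\gamma$ of \emph{Sturmian sequences} of frequency $\gamma$ consists of the sequences $x_n=\lfloor (n+1)\gamma+t\rfloor-\lfloor n\gamma+t\rfloor$ with $t\in\mathbb R$, together with their analogues with ceilings in place of floors.

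\begin{definition}\label{hyp}
The \emph{technical hypotheses} on $A_0,A_1$ are:
\begin{enumerate}[(H1)]
\item Both matrices are non-negative, invertible and of positive trace, and no line is invariant under both.
\item The matrix $\cA(u)$ is positive whenever both letters occur in $u$.
\end{enumerate}
The \emph{Sturmian hypothesis} asks for a function $\rr\colon[0,\infty)\to[0,1]$, the \emph{$1$-ratio}, such that for every $\alpha\geq0$:
\begin{enumerate}[(H1)]
\setcounter{enumi}{2}
\item All elements of $X_{\rr(\alpha)}$ are weakly extremal at $\alpha$.
\item All sequences which are weakly extremal at $\alpha$ have frequency $\rr(\alpha)$.
\end{enumerate}
\end{definition}

In \cite{MS} the Sturmian hypothesis has one more clause, which says that periodic products which are not Sturmian have less than maximal growth. We shall not need it.

The \emph{standard pairs} are the pairs of words obtained from $(0,1)$ by finitely many applications of the moves
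\begin{equation}\label{moves}
(u,v)\mapsto(u,vu),\qquad (u,v)\mapsto(uv,v).
\end{equation}
Their components are the \emph{standard words}. For a matrix $M$ with $\rho(M)>0$ we write $\hat M:=M/\rho(M)$. The following is the main theorem of \cite{MS}.

\begin{theorem}[Morris and Sidorov]\label{main}
Suppose that $A_0,A_1$ satisfy \textup{(H1)--(H4)}.
\begin{enumerate}[\upshape(i)]
\item The $1$-ratio is continuous and non-decreasing, with $\rr(0)=0$ and $\rr(\alpha)\to1$ as $\alpha\to\infty$.

\item Every reduced fraction $p/q\in(0,1)$ equals $\varsigma(uv)$ for some standard pair $(u,v)$. For any such pair put $B_1:=\cA(u)$, $B_2:=\cA(v)$, $A:=B_1B_2$ and $P:=\lim_n\hat A^n$. Then
\begin{equation}\label{step}
\rr^{-1}(p/q)=\left[\frac{\rho(B_1P)^q}{\rho(A)^{|u|}},\ \frac{\rho(A)^{|v|}}{\rho(PB_2)^q}\right].
\end{equation}
This interval has positive length, and on it $\varrho(\alpha)=\rho(\cA_\alpha(uv))^{1/q}$.

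If $A_0$, respectively $A_1$, is diagonalisable, then with $P_i:=\lim_n\hat A_i^n$ we have
\[
\rr^{-1}(0)=\left[0,\frac{\rho(A_0)}{\rho(P_0A_1)}\right],\quad\text{respectively}\quad
\rr^{-1}(1)=\left[\frac{\rho(P_1A_0)}{\rho(A_1)},\infty\right),
\]
an interval of positive length. Otherwise $\rr^{-1}(0)=\{0\}$, respectively $\rr^{-1}(1)=\emptyset$.

\item The set $\rr^{-1}([0,1]\setminus\mathbb Q)$ has Hausdorff dimension zero, and each irrational $\gamma\in(0,1)$ has exactly one preimage.
\end{enumerate}
\end{theorem}

Our proof of (iii) also gives a bound on covering numbers.

\begin{corollary}\label{box}
Assume \textup{(H1)--(H4)} and let $L\subset(0,1)$ be compact. As $\delta\to0$, the set $\rr^{-1}(L\setminus\mathbb Q)$ can be covered by $O(\log^2(1/\delta))$ intervals of length $\delta$. In particular its box dimension is zero.
\end{corollary}

From now on (H1)--(H4) are in force. We take $\|M\|$ to be the sum of the absolute values of the entries of $M$, which is a submultiplicative norm. If $X,Y$ are non-negative and all entries of $M$ are at least $m>0$, then
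\begin{equation}\label{pos}
\|XMY\|\ge m\|X\|\,\|Y\|,\qquad \tr(XM)\ge m\|X\|.
\end{equation}
If $M$ is positive, then by Perron's theorem $\hat M^n$ converges to a non-negative projection of rank one, the \emph{Perron projection} of $M$. We shall also use the fact that the spectral radius of a singular non-negative $2\times2$ matrix is its trace.

\section{Monotonicity and continuity of the 1-ratio}

In this section we prove Theorem~\ref{main}(i). The sequence $0^\infty$ is weakly extremal at $0$, so $\rr(0)=0$ by (H4). If $\alpha,\beta>0$ and $x\in X_{\rr(\alpha)}$, then (H3) gives
\begin{equation}\label{rate}
\lim_{n\to\infty}\|\cA_\beta(x,n)\|^{1/n}=(\beta/\alpha)^{\rr(\alpha)}\varrho(\alpha).
\end{equation}
This limit is at most $\varrho(\beta)$. Using this also with $\alpha$ and $\beta$ exchanged, we find
\[
(\beta/\alpha)^{\rr(\alpha)}\le\frac{\varrho(\beta)}{\varrho(\alpha)}\le(\beta/\alpha)^{\rr(\beta)}.
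\]
Hence $\rr$ is non-decreasing and $\varrho$ is continuous on $(0,\infty)$. Taking $\alpha=1$ gives
\[
\max\{\rho(A_0),\beta\rho(A_1)\}\le\varrho(\beta)\le\beta^{\rr(\beta)}\varrho(1),
\]
which forces $\rr(\beta)\to0$ as $\beta\to0$ and $\rr(\beta)\to1$ as $\beta\to\infty$.

It remains to show that if $\alpha_k\to\alpha>0$ and $\rr(\alpha_k)\to\gamma$, then $\gamma=\rr(\alpha)$. Choose $x^{(k)}\in X_{\rr(\alpha_k)}$. As $k\to\infty$ the frequency of $x^{(k)}$ tends to $\gamma$, and by \eqref{rate} the growth rate of $\cA_\alpha$ along $x^{(k)}$ tends to $\varrho(\alpha)$. So if $k(n)\to\infty$ slowly enough, the word $w_n$ formed by the first $n$ letters of $x^{(k(n))}$ satisfies
\[
|w_n|_1=n\gamma+o(n),\qquad \log\|\cA_\alpha(w_n)\|=n\log\varrho(\alpha)+o(n).
\]
Consider the sequence
\[
y:=w_1\,01\,w_2\,01\,w_3\,01\cdots.
\]
Its first $N$ letters consist of $w_1,\dots,w_\ell$ with the separators between them, where $\ell=O(\sqrt N)$, followed by $O(\sqrt N)$ further letters. Thus $y$ has frequency $\gamma$. Each separator costs at most a constant factor in the norm, by (H2) and \eqref{pos}. So does each further letter, since $A_0$ and $\alpha A_1$ are invertible. Therefore
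\[
\log\|\cA_\alpha(y,N)\|\ge\sum_{n=1}^{\ell}\log\|\cA_\alpha(w_n)\|-O(\sqrt N)=N\log\varrho(\alpha)+o(N).
\]
No sequence grows at a rate greater than $\varrho(\alpha)$, so $y$ is weakly extremal at $\alpha$. By (H4) we conclude that $\gamma=\rr(\alpha)$. \qed

\section{Standard pairs}

Here we collect the classical properties of standard pairs which we need. The only one which we quote without proof is that
\[
w^\infty\in X_{\varsigma(w)}\quad\text{for every standard word }w.
\]
See \cite[Chapter 2]{Lot}: powers of standard words are balanced, and a periodic balanced sequence belongs to some $X_\gamma$. (The standard words of \cite{Lot} are the mirror images of ours, which does not affect balance.) By Gelfand's formula and (H3), it follows that for every standard word $w$
\begin{equation}\label{opt}
\rho(\cA_\alpha(w))\le\varrho(\alpha)^{|w|},\quad\text{with equality if }\rr(\alpha)=\varsigma(w).
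\end{equation}

Define $\kappa:=\det(A_0A_1-A_1A_0)/\det(A_0A_1)$.

\begin{lemma}\label{inv}
Let $(u,v)$ be a standard pair, and put $U:=\cA(u)$, $V:=\cA(v)$. Then:
\begin{enumerate}[\upshape(i)]
\item $|u|\,|v|_1-|u|_1|v|=1$;
\item no line is invariant under both $U$ and $V$;
\item $\det(UV-VU)=\kappa\det U\det V$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three statements hold for $(0,1)$, and the moves \eqref{moves} clearly preserve (i). They replace $(U,V)$ by $(U,UV)$ or $(VU,V)$. This leaves the group generated by the two matrices unchanged, which preserves (ii). It multiplies $UV-VU$ on the left by $U$ or $V$ respectively, which preserves (iii).
\end{proof}

By (i) we have $\varsigma(u)<\varsigma(v)$, and the length of a standard word is the reduced denominator of its slope. The next lemma is the usual construction of the Farey sequence.

\begin{lemma}\label{farey}
Let $N\ge1$. The fractions of denominator at most $N$ cut $[0,1]$ into at most $N^2$ intervals, each of the form $[\varsigma(u),\varsigma(v)]$ for a standard pair with $N<|uv|\le2N$. Moreover, every rational in $(0,1)$ equals $\varsigma(uv)$ for some standard pair.
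\end{lemma}

\begin{proof}
The two moves \eqref{moves} split $[\varsigma(u),\varsigma(v)]$ at the point $\varsigma(uv)$. Start from $(0,1)$ and keep splitting any pair with $|uv|\le N$. The process stops at a subdivision of $[0,1]$ in which every pair has $|u|,|v|\le N<|uv|$. If $\varsigma(u)<p/q<\varsigma(v)$ for such a pair, then Lemma~\ref{inv}(i) gives
\[
q=|u|\bigl(q|v|_1-p|v|\bigr)+|v|\bigl(p|u|-q|u|_1\bigr)\ge|u|+|v|>N.
\]
So the points at which we have split are exactly the fractions in $(0,1)$ of denominator at most $N$, of which there are fewer than $N^2$. Both claims follow.
\end{proof}

\section{Preimages of rational points}\label{rat}

Setting $\rr(\infty):=1$ makes $\rr$ a continuous non-decreasing map of $[0,\infty]$ onto $[0,1]$. The fibre of this map over $\gamma$ is thus a nonempty closed interval $[\alpha_-(\gamma),\alpha_+(\gamma)]$, with $\alpha_-(\gamma)>0$ if $\gamma>0$ and $\alpha_+(\gamma)<\infty$ if $\gamma<1$.

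\begin{proposition}\label{ends}
Let $(u,v)$ be a standard pair, and put $U:=\cA(u)$, $V:=\cA(v)$. Then
\begin{equation}\label{cross}
\alpha_+(\varsigma(u))\le\frac{\rho(U)^{|v|}}{\rho(V)^{|u|}}\le\alpha_-(\varsigma(v)),
\end{equation}
and, with limits taken in $[0,\infty]$,
\begin{equation}\label{lim}
\alpha_+(\varsigma(u))=\lim_{n\to\infty}\frac{\rho(U)^{|v|}}{\rho(\hat U^nV)^{|u|}},\qquad
\alpha_-(\varsigma(v))=\lim_{n\to\infty}\frac{\rho(\hat V^nU)^{|v|}}{\rho(V)^{|u|}}.
\end{equation}
\end{proposition}

\begin{proof}
For $0<\alpha<\infty$, Lemma~\ref{inv}(i) gives
\[
\frac{\rho(\cA_\alpha(u))^{|v|}}{\rho(\cA_\alpha(v))^{|u|}}=\frac1\alpha\cdot\frac{\rho(U)^{|v|}}{\rho(V)^{|u|}}.
\]
By \eqref{opt} the left side is at least $1$ if $\rr(\alpha)=\varsigma(u)$, and at most $1$ if $\rr(\alpha)=\varsigma(v)$. This proves \eqref{cross}, the relevant inequality being trivial when an endpoint is $0$ or $\infty$.

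Now apply \eqref{cross} to the standard pair $(u,vu^n)$, whose matrices are $U$ and $U^nV$:
\[
\alpha_+(\varsigma(u))\le\frac{\rho(U)^{|v|}}{\rho(\hat U^nV)^{|u|}}\le\alpha_-(\varsigma(vu^n)).
\]
If $\alpha>\alpha_+(\varsigma(u))$ then $\rr(\alpha)>\varsigma(u)=\lim_n\varsigma(vu^n)$, so the right side is eventually less than $\alpha$. This proves the first limit. The second follows in the same way from the pairs $(uv^n,v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
By Lemma~\ref{farey} there is a standard pair with $\varsigma(uv)=p/q$, and any such pair has $|uv|=q$. The formula for $\varrho(\alpha)$ is \eqref{opt} with $w=uv$. The matrix $A$ is positive by (H2), so $P$ exists. The pair $(u,vu)$ has matrices $B_1$ and $A$, and the second limit in \eqref{lim} for this pair is the left endpoint in \eqref{step}. The pair $(uv,v)$ has matrices $B_2B_1$ and $B_2$. Since $(B_2B_1)^nB_2=B_2A^n$, the first limit in \eqref{lim} for this pair is the right endpoint. In both cases we have used $\rho(XY)=\rho(YX)$.

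To compare the endpoints, choose a basis in which
\[
A=\diag(\lambda,\mu),\qquad P=\diag(1,0),\qquad B_1=\begin{pmatrix}a&b\\c&d\end{pmatrix},
\]
where $\lambda=\rho(A)$. In the original basis $B_1P$ and $PB_2$ are singular and non-negative, so their spectral radii are their traces. As $B_2=B_1^{-1}A$, these are $a$ and $\lambda d/\det B_1$. Hence
\begin{equation}\label{width}
\left(\frac{\alpha_-(p/q)}{\alpha_+(p/q)}\right)^{1/q}=\frac{\rho(B_1P)\rho(PB_2)}{\lambda}=\frac{ad}{\det B_1}=1+\frac{bc}{\det B_1}.
\end{equation}
If $bc$ were zero, $B_1$ and $A$ would share an eigenvector, contrary to Lemma~\ref{inv}(ii) for $(u,vu)$. So the endpoints differ.

Finally, \eqref{lim} for the pair $(0,1)$ reads
\[
\alpha_+(0)=\lim_{n\to\infty}\frac{\rho(A_0)}{\rho(\hat A_0^nA_1)},\qquad
\alpha_-(1)=\lim_{n\to\infty}\frac{\rho(\hat A_1^nA_0)}{\rho(A_1)}.
\]
Being non-negative with positive trace, $\hat A_i$ has one eigenvalue equal to $1$ and the other in $(-1,1]$. If it is diagonalisable then $P_i$ exists, and we obtain the stated endpoint. This is positive and finite, since $\alpha_+(0)<\infty$ and $\alpha_-(1)>0$ rule out $\rho(P_iA_{1-i})=0$. Otherwise $\hat A_i$ is similar to a Jordan block with eigenvalue $1$. If $m>0$ is the least entry of $\hat A_iA_{1-i}$, then \eqref{pos} gives
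\[
2\rho(\hat A_i^{n+1}A_{1-i})\ge\tr(\hat A_i^{n+1}A_{1-i})\ge m\|\hat A_i^n\|\to\infty.
\]
Thus $\alpha_+(0)=0$ in the case $i=0$, and $\alpha_-(1)=\infty$ in the case $i=1$, as required.
\end{proof}

\section{Preimages of irrational points}

The two limits in \eqref{lim} are the two ends of the gap between the steps at $\varsigma(u)$ and $\varsigma(v)$. To estimate this gap we divide one by the other.

\begin{proposition}\label{gap}
For each compact interval $L\subset(0,1)$ there are $K>0$ and $\theta\in(0,1)$ such that every standard pair $(u,v)$ with $\varsigma(u),\varsigma(v)\in L$ satisfies
\[
\alpha_-(\varsigma(v))-\alpha_+(\varsigma(u))\le K|uv|\,\theta^{|uv|}.
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{main}(i), $J:=\rr^{-1}(L)$ is a compact subset of $(0,\infty)$. By (H4), neither $0^\infty$ nor $1^\infty$ is weakly extremal at any point of $J$. Since $\varrho$ is continuous,
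\[
\theta:=\max_{\alpha\in J}\left(\frac{\max\{\rho(A_0),\alpha\rho(A_1)\}}{\varrho(\alpha)}\right)^2<1.
\]
The matrices $U:=\cA(u)$ and $V:=\cA(v)$ are positive. Denoting their Perron projections by $P$ and $Q$, we may write
\[
\hat U=\varepsilon I+(1-\varepsilon)P,\qquad \hat V=\eta I+(1-\eta)Q,
\]
where $\varepsilon=\det\hat U$ and $\eta=\det\hat V$ are the second eigenvalues. Choose $\alpha\in J$ with $\rr(\alpha)=\varsigma(u)$. By \eqref{opt} we have $\hat U=\varrho(\alpha)^{-|u|}\cA_\alpha(u)$, which is a product of $|u|$ matrices with determinants of modulus at most $\theta$. The same reasoning applies to $v$, so
\begin{equation}\label{eps}
|\varepsilon|\le\theta^{|u|},\qquad|\eta|\le\theta^{|v|}.
\end{equation}

Put $s:=\tr(PQ)-1$. The matrices $Q\hat U$ and $P\hat V$ are singular and non-negative, so their spectral radii are their traces, namely $1+(1-\varepsilon)s$ and $1+(1-\eta)s$. By \eqref{lim},
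\begin{equation}\label{ratio}
\begin{split}
\frac{\alpha_-(\varsigma(v))}{\alpha_+(\varsigma(u))}&=\rho(Q\hat U)^{|v|}\rho(P\hat V)^{|u|}\\
&=\bigl(1+(1-\varepsilon)s\bigr)^{|v|}\bigl(1+(1-\eta)s\bigr)^{|u|}.
\end{split}
\end{equation}
This ratio is at least $1$, so $s\ge0$. Its logarithm is therefore at most $2|uv|s$.

It remains to find $s$. Since $\tr Q=1$, in a basis with $P=\diag(1,0)$ we have
\[
Q=\begin{pmatrix}1+s&b\\c&-s\end{pmatrix},\qquad PQ-QP=\begin{pmatrix}0&b\\-c&0\end{pmatrix}
\]
for some $b,c$. As $\det Q=0$, it follows that $\det(PQ-QP)=bc=-s(1+s)$. Now take determinants in the identity $\hat U\hat V-\hat V\hat U=(1-\varepsilon)(1-\eta)(PQ-QP)$. By Lemma~\ref{inv}(iii) the result is
\begin{equation}\label{key}
s(1+s)=\frac{-\kappa\,\varepsilon\eta}{(1-\varepsilon)^2(1-\eta)^2}.
\end{equation}
Together with \eqref{eps} this gives $s\le|\kappa|(1-\theta)^{-4}\theta^{|uv|}$. Since $\beta-\alpha\le\beta\log(\beta/\alpha)$ whenever $0<\alpha\le\beta$, any $K>2|\kappa|(1-\theta)^{-4}\max J$ will do.
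\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii) and Corollary~\ref{box}]
Let $L:=[1/k,1-1/k]$ with $k\ge3$, and let $N\ge k$. Then $L$ is a union of intervals $[\varsigma(u),\varsigma(v)]$ from Lemma~\ref{farey}. If $\rr(\alpha)$ is an irrational point of such an interval, then $\alpha_+(\varsigma(u))<\alpha<\alpha_-(\varsigma(v))$. By Proposition~\ref{gap}, the set $\rr^{-1}(L\setminus\mathbb Q)$ is therefore covered by at most $N^2$ intervals of length at most $2KN\theta^N$.

Taking $N$ to be a suitable multiple of $\log(1/\delta)$, rounded up, proves the corollary, since every compact subset of $(0,1)$ lies in some such $L$. For every $t>0$ we have $N^2(2KN\theta^N)^t\to0$, so $\rr^{-1}(L\setminus\mathbb Q)$ has Hausdorff dimension zero. The same is then true of the union of these sets over $k$. Lastly, the preimage of an irrational $\gamma\in(0,1)$ is a nonempty interval of dimension zero, and hence a point.
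\end{proof}

\section{Two explicit formulae}

The proof of Theorem~\ref{main} is now complete. We end with two by-products.

\begin{corollary}
Assume \textup{(H1)--(H4)}.
\begin{enumerate}[\upshape(i)]
\item In the notation of Theorem~\ref{main}(ii),
\[
\frac{\alpha_-(p/q)}{\alpha_+(p/q)}=\left(1+\frac{\kappa\det A}{(\tr A)^2-4\det A}\right)^q.
\]
\item If $(u_n,v_n)$ are standard pairs such that $\varsigma(u_n)$ and $\varsigma(v_n)$ converge to the same irrational $\gamma$, then the unique preimage of $\gamma$ is
\[
\lim_{n\to\infty}\frac{\rho(\cA(u_n))^{|v_n|}}{\rho(\cA(v_n))^{|u_n|}}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the basis of \S\ref{rat} we have $\det(B_1A-AB_1)=bc(\lambda-\mu)^2$. By Lemma~\ref{inv}(iii) this equals $\kappa\det B_1\det A$, and substituting in \eqref{width} proves (i). By \eqref{cross}, the value of $\rr$ at the $n$th quotient in (ii) lies between $\varsigma(u_n)$ and $\varsigma(v_n)$. So every limit point of these quotients in $[0,\infty]$ is a preimage of $\gamma$, which proves (ii).
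\end{proof}

Part (i) is the analogue of a formula of Hines \cite{Hin} for punctured tori, where $\det A=1$ and $\kappa=4$. When the slopes are consecutive convergents of $\gamma$, part (ii) is the limit formula for irrational preimages found in \cite{MS}.

\begin{example}
The pair \eqref{pair} satisfies (H1)--(H4) by \cite{HMST,MS}, and has $\kappa=-1$. The endpoints of the step at $p/q$ are thus in the rational ratio $\bigl((\tau^2-5)/(\tau^2-4)\bigr)^q$, where $\tau=\tr A$. For $p/q=1/2$ we have $\tau=3$ and the ratio is $16/25$, in agreement with the value $\rr^{-1}(1/2)=[4/5,5/4]$ given in \cite{MS}.
\end{example}

\end{document}
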